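# AGGREGATION WITH A BIC-TYPE PENALTY: A PROOF BY CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

Bunea, Tsybakov and Wegkamp [*Ann. Statist.* **35** (2007) 1674–1697] showed that, in Gaussian regression, one penalized least squares aggregate attains the optimal rates of model selection, convex, linear and subset selection aggregation, with leading constant arbitrarily close to one. All four rates follow from a single oracle inequality, which they deduced from a model selection theorem of Birgé and Massart. We give a short self-contained proof of this inequality, for the same estimator and with the same constants. The loss of a least squares fit is written exactly in terms of its penalized criterion and a ratio of two Gaussian densities, and the mean of this ratio is a Jacobian. Jensen's inequality and a geometric series finish the argument. No concentration inequality, tail bound or discretization is used.

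*AMS subject classifications.* Primary 62G08; secondary 62J05.

*Key words and phrases.* Aggregation, BIC, model selection, oracle inequalities, penalized least squares.

## 1. Introduction

Suppose that we observe

$$Y_i=f(X_i)+W_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_1,\dots,X_n$ are fixed points of a set $\mathcal X$, the function $f:\mathcal X\to\mathbb R$ is unknown and the errors $W_i$ are Gaussian. Given functions $f_1,\dots,f_M$, the aim of aggregation is to estimate $f$ almost as well as the best $f_j$ (MS), their best convex combination (C), their best linear combination (L), or the best linear combination of at most $D$ of them (S). The first three problems were posed by Nemirovski [11], and their optimal rates are given in [14]. Bunea, Tsybakov and Wegkamp [6] added the fourth and treated all of them with one BIC-type estimator. Their main result, [6], Theorem 3.1, is the subject of this note.

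The proof in [6] checks the hypotheses of a general theorem of Birgé and Massart, which contains all the probabilistic work; see [4, 5]. In that approach the stochastic terms of each model are controlled by Gaussian and $\chi^2$ deviation inequalities. These are made simultaneous over the models at every confidence level, the resulting cross terms are absorbed into the bias and the penalty, and the tail bound is integrated. We refer to [1] for a survey.

Shorter arguments are known for related statements. Those in [9], Chapter 2, and [12], Chapter 3, enlarge each model and apply a tail bound to the noise projected on the enlarged space. They concern other penalties and do not give the constants of [6]. The papers [3, 8] on affine estimators use exponential moments and Jensen's inequality, as we do. They compare estimators in pairs, and must therefore bound the Laplace transform of a Gaussian quadratic form built from a difference of two matrices. In particular, [3], Proposition 3.1, gives leading constant $1+\varepsilon$ for $C_p$ selection, with an unspecified constant in the remainder.

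The proof below follows the pattern of minimum description length bounds [2, 15], in which tempered likelihood ratios are summed with weights given by the penalty. For continuous parameters this is commonly done after a discretization; see, for example, [7]. The closest idea to ours is due to Grünwald and Mehta [10]. They evaluate the ratio at the estimator itself and bound the risk through its mean, which they call a Shtarkov integral. The quantity $\mathbb E Z_J$ in (A.2) below is a fixed design Gaussian version of that integral.

Our contribution is to observe that, for a projection estimator, an affine substitution computes this integral exactly, whatever the bias, and that this one computation suffices for the full theorem of [6]. It replaces the deviation inequalities, the treatment of the cross terms and the integration of the tail. The integral itself is elementary, but we are not aware of an earlier proof of the theorem along these lines.

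Section 2 defines the estimator and Section 3 states the results. They are proved in Appendix A. Appendix B recalls a standard approximation lemma, needed only for the (C) bound of the corollary. We do not revisit the $\ell_1$ penalty or the lower bounds of [6].

## 2. Notation and assumptions

Throughout, $n\ge1$ and $M\ge2$.

**Assumption (A1).** The errors $W_1,\dots,W_n$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$.

**Assumption (A2).** For some finite $B$, all of $|f|,|f_1|,\dots,|f_M|$ are bounded by $B$.

Write $\|g\|_n^2=n^{-1}\sum_i g^2(X_i)$. For $\lambda\in\mathbb R^M$, put

$$\mathsf f_\lambda=\sum_{j=1}^M\lambda_jf_j,\qquad J(\lambda)=\{j:\lambda_j\ne0\},\qquad M(\lambda)=|J(\lambda)|.$$

Fix $a>0$. For $m=0,\dots,M$, let $L_m=2\log\{eM/(m\vee1)\}$ and

$$p(m)=2m\Big\{1+\frac{2+a}{1+a}\sqrt{L_m}+\frac{1+a}{a}L_m\Big\},\qquad q(m)=m\Big\{5+\frac{2+3a}{a}L_m\Big\}.$$

The aggregate of [6] is $\widetilde f=\mathsf f_{\widehat\lambda}$, where $\widehat\lambda$ is any measurable minimizer over $\mathbb R^M$ of

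$$\frac1n\sum_{i=1}^n\{Y_i-\mathsf f_\lambda(X_i)\}^2+\frac{\sigma^2}{n}\,p(M(\lambda)).\tag{2.1}$$

Note that $L_m\ge2$. Since $x\log(eM/x)$ increases on $(0,M]$, the sequences $mL_m$ and $m\sqrt{L_m}=\sqrt{m\cdot mL_m}$ are nondecreasing, and so are $p$ and $q$. In particular, the minimum of (2.1) is attained at a least squares fit on one of the $2^M$ subsets of the dictionary.

## 3. Oracle inequalities for the BIC-type aggregate

The following statement is Theorem 3.1 of [6]. We omit (A2), which is known to be superfluous here; see [13], Section 4.

**Theorem 3.1.** *Under* (A1), *for every $a>0$, $n\ge1$ and $M\ge2$,*

$$\mathbb E\|\widetilde f-f\|_n^2\le(1+a)\inf_{\lambda\in\mathbb R^M}\Big[\|\mathsf f_\lambda-f\|_n^2+\frac{\sigma^2}{n}\Big\{5+\frac{2+3a}{a}L_{M(\lambda)}\Big\}M(\lambda)\Big]+\frac{\sigma^2}{n}\,\frac{6(1+a)^2}{a(e-1)}.\tag{3.1}$$

Section A.1 contains the entire proof.

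The four aggregation bounds of [6], Corollary 3.2, follow from (3.1). Let $\Lambda^M=\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$, let $1\le D\le M$ be an integer, and consider the following sets $H$ and rates $\psi$.

| Problem | $H$ | $\psi$ |
|---|---|---|
| (MS) | the $M$ coordinate unit vectors | $\sigma^2(\log M)/n$ |
| (S) | $\{\lambda:M(\lambda)\le D\}$ | $\sigma^2D\log(1+M/D)/n$ |
| (L) | $\mathbb R^M$ | $\sigma^2M/n$ |
| (C), $M\le\sqrt n$ | $\Lambda^M$ | $(B^2+\sigma^2)M/n$ |
| (C), $M>\sqrt n$ | $\Lambda^M$ | $(B^2+\sigma^2)\sqrt{\log(eM/\sqrt n)/n}$ |

**Corollary 3.2.** *Under* (A1) *and* (A2), *there is an absolute constant $C$ such that, for each row of the table,*

$$\mathbb E\|\widetilde f-f\|_n^2\le(1+a)\inf_{\lambda\in H}\|\mathsf f_\lambda-f\|_n^2+C(1+a+a^{-1})\psi.$$

The deduction, which is essentially that of [6], is included in Section A.2.

**Remark 1.** The proof gives slightly more than (3.1). With $b=a\wedge1$, the factor $1+a$ in front of the infimum can be replaced by $1+b$, and the last term by $3(1+b)^2\sigma^2/(bn)$. Thus the leading constant never needs to exceed 2.

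**Remark 2.** The saving comes from leaving out a customary step. For standard Gaussian noise $\xi$ and estimation error $u$, the term to control is $2\langle\xi,u\rangle-\theta\|u\|^2$, with $0<\theta<1$. Maximizing it over a subspace containing $u$ gives $\chi^2/\theta$, whose exponential moment of order $\theta/2$ is infinite. At the actual least squares error of a $d$-dimensional model, the same moment equals $(1-\theta)^{-d}$. The bias only translates the variable of integration, so it needs no separate treatment.

## APPENDIX A: PROOFS

### A.1. Proof of Theorem 3.1

Identify a function $g$ with the vector $\sigma^{-1}(g(X_i))_{i\le n}$. Then $\|g\|_n^2=\sigma^2\|g\|^2/n$, where $\|\cdot\|$ is the Euclidean norm. The data become $y=f+\xi$, where $\xi$ has the standard normal density $\varphi$ on $\mathbb R^n$. Put $b=a\wedge1$ and $\theta=b/(1+b)\le1/2$.

For $J\subset\{1,\dots,M\}$, let $P_J$ be the orthogonal projector onto $\operatorname{span}\{f_j:j\in J\}$, and define

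$$u_J=P_Jy-f,\qquad C_J=\|y-P_Jy\|^2-\|\xi\|^2+p(|J|),\qquad Z_J=\frac{\varphi(\xi-\theta u_J)}{\varphi(\xi)}.$$

*Two identities.* Since $y-P_Jy=\xi-u_J$, we have $C_J=\|u_J\|^2-2\langle\xi,u_J\rangle+p(|J|)$. Also $(2/\theta)\log Z_J=2\langle\xi,u_J\rangle-\theta\|u_J\|^2$. Adding these gives

$$(1-\theta)\|u_J\|^2=C_J+\frac2\theta\log\big(Z_Je^{-\theta p(|J|)/2}\big).\tag{A.1}$$

In the mean of $Z_J$ the density of $\xi$ cancels, and an affine change of variables gives

$$\mathbb EZ_J=\int_{\mathbb R^n}\varphi\big((I-\theta P_J)x+\theta(f-P_Jf)\big)\,dx=\frac1{\det(I-\theta P_J)}=(1-\theta)^{-\operatorname{rank}P_J}\le2^{|J|}.\tag{A.2}$$

*A geometric series.* Let $Z=\sum_JZ_Je^{-\theta p(|J|)/2}$. We have

$$\theta p(m)/2\ge m(1+L_m/2).$$

Indeed, if $a\le1$, the left side is at least $mL_m$, and $L_m\ge2$. If $a>1$, then $\theta=1/2$ and $p(m)\ge2m(2+L_m)$. By (A.2) and the usual bound $\binom Mm\le e^{mL_m/2}$,

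$$\mathbb EZ\le\sum_{m=0}^M\binom Mm2^me^{-m(1+L_m/2)}\le\sum_{m\ge0}\Big(\frac2e\Big)^m=\frac e{e-2}<e^{3/2}.\tag{A.3}$$

*Comparison with a fixed $\lambda$.* Let $\widehat J=J(\widehat\lambda)$. Small changes in the nonzero coordinates of $\widehat\lambda$ do not affect the penalty. These coordinates therefore solve the normal equations, that is, $\widetilde f=P_{\widehat J}\,y$. For any $J$, the vector $P_Jy$ is a combination of at most $|J|$ of the $f_j$. As $p$ is nondecreasing, the minimality of $\widehat\lambda$ gives $C_{\widehat J}\le C_J$. Hence (A.1), applied to $\widehat J$, yields

$$(1-\theta)\|\widetilde f-f\|^2\le C_J+\frac2\theta\log Z\qquad\text{for every }J.\tag{A.4}$$

Given $\lambda\in\mathbb R^M$, choose $J\subset J(\lambda)$ indexing a basis of $\operatorname{span}\{f_j:j\in J(\lambda)\}$, and let $m=|J|=\operatorname{rank}P_J$. Then

$$\mathbb EC_J=\|P_Jf-f\|^2+p(m)-m\le\|\mathsf f_\lambda-f\|^2+p(m)-m.$$

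Since $4\sqrt{L_m}\le4+L_m$,

$$p(m)-m\le m\Big\{1+4\sqrt{L_m}+\frac{2+2a}{a}L_m\Big\}\le q(m)\le q(M(\lambda)).$$

Take expectations in (A.4). By Jensen's inequality and (A.3), $\mathbb E\log Z\le3/2$. As $1/(1-\theta)=1+b$, we obtain

$$\mathbb E\|\widetilde f-f\|^2\le(1+b)\big\{\|\mathsf f_\lambda-f\|^2+q(M(\lambda))\big\}+\frac{3(1+b)^2}{b}.$$

Multiplying by $\sigma^2/n$ and taking the infimum over $\lambda$ proves Remark 1. This implies (3.1), because $b\le a$, $(1+b)^2/b\le(1+a)^2/a$ and $3<6/(e-1)$. $\square$

### A.2. Proof of Corollary 3.2

Write $c_a=1+a+a^{-1}$. Restricting the infimum in (3.1) to $M(\lambda)\le D$, and using $L_D\ge2$ and the monotonicity of $q$, we get

$$\mathbb E\|\widetilde f-f\|_n^2\le(1+a)\inf_{M(\lambda)\le D}\|\mathsf f_\lambda-f\|_n^2+C'c_a\frac{\sigma^2D}{n}\log\frac{eM}{D},\tag{A.5}$$

with an absolute constant $C'$. This gives (S), because $\log(et)\le3\log(1+t)$ for $t\ge1$. The choice $D=1$ gives (MS). The choice $D=M$ gives (L), and also (C) when $M\le\sqrt n$.

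For (C) with $M>\sqrt n$, put $\ell=\log(eM/\sqrt n)>1$ and $x=\sqrt{n/\ell}<M$, so that $\psi=(B^2+\sigma^2)/x$.

If $x<1$, take $\lambda=0$ in (3.1). The risk is then at most an absolute constant times $c_a(B^2+\sigma^2)\le c_a\psi$.

If $x\ge1$, take $D=\lfloor x\rfloor\ge x/2$ in (A.5). By Lemma B.1, the infimum there exceeds the infimum over $\Lambda^M$ by at most $2B^2/x$. Moreover,

$$\frac Dn\log\frac{eM}D\le\frac xn\log\frac{eM}x=\frac xn\Big(\ell+\frac12\log\ell\Big)\le\frac{2x\ell}n=\frac2x.$$

Together these give the (C) bound. $\square$

## APPENDIX B: A TECHNICAL LEMMA

The next lemma is Maurey's sampling argument, as used in [6, 11].

**Lemma B.1.** *Assume* (A2). *For each $\lambda\in\Lambda^M$ and each integer $D\ge1$, there is $\lambda'$ with $M(\lambda')\le D$ and*

$$\|\mathsf f_{\lambda'}-f\|_n^2\le\|\mathsf f_\lambda-f\|_n^2+B^2/D.$$

*Proof.* Draw $g_1,\dots,g_D$ independently, choosing $f_j$ with probability $\lambda_j$ and the zero function with the remaining probability. Their average $\bar g$ involves at most $D$ of the $f_j$. At every point it has mean $\mathsf f_\lambda$ and variance at most $B^2/D$. Thus $\mathbb E\|\bar g-f\|_n^2\le\|\mathsf f_\lambda-f\|_n^2+B^2/D$, and some realization of $\bar g$ satisfies the same bound. $\square$

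## REFERENCES

[1] Arlot, S. (2019). Minimal penalties and the slope heuristics: A survey. *J. Soc. Fr. Stat.* **160**. arXiv:1901.07277.

[2] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

[3] Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

[4] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

[5] Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73. Earlier version: A generalized $C_p$ criterion for Gaussian model selection, preprint (2001).

[6] Bunea, F., Tsybakov, A. B. and Wegkamp, M. H. (2007). Aggregation for Gaussian regression. *Ann. Statist.* **35** 1674–1697. arXiv:0710.3654.

[7] Chatterjee, S. and Barron, A. (2014). Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714.

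[8] Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. *Electron. J. Stat.* **8** 302–327.

[9] Giraud, C. (2021). *Introduction to High-Dimensional Statistics*, 2nd ed. CRC Press, Boca Raton.

[10] Grünwald, P. D. and Mehta, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. In *Algorithmic Learning Theory*. arXiv:1710.07732.

[11] Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

[12] Rigollet, P. and Hütter, J.-C. (2023). *High-Dimensional Statistics*. Lecture notes. arXiv:2310.19244.

[13] Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* **39** 731–771. Section number refers to arXiv:1003.2654.

[14] Tsybakov, A. B. (2003). Optimal rates of aggregation. *Lecture Notes in Artificial Intelligence* **2777** 303–313. Springer, Heidelberg.

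[15] Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
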